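# Volatility Functionals without a Stable Driver: A Sharp Activity Threshold and an Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Xie and Yan (2026) prove Glivenko–Cantelli theorems for the volatility occupation measure of a price driven by a symmetric stable process. We determine how far stability can be relaxed, and at what cost. First, suppose that the driver is a pure-jump Lévy process whose Lévy measure satisfies $\int_{|z|<1/e}\nu(dz)/\log^2|z|=\infty$. A single estimator, which does not use $\nu$, then yields their three theorems for volatility divided by its geometric mean. It needs a locally bounded drift, a locally bounded càdlàg log-volatility and, for monotone test functions, a continuous occupation time. Whenever the integral converges, some driver with at least as many small jumps makes consistent estimation impossible. Second, we consider symmetric drivers with unimodal Lévy densities and activity between two indices $\beta_1<\beta_2$. With no drift and log-volatility in a Hölder ball of order at least $1/2$, we find the exact asymptotic minimax risk for smooth functionals from $n$ observations. Its square root is a functional-dependent constant times $(1/\beta_1-1/\beta_2)\log n/(2\pi\sqrt n)$. The lower bound holds even when the driver is known.

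## 1 Introduction

The distribution of volatility over a time interval is described by the functionals
$$\mathbb Fg\equiv\int_0^1g(\sigma_s)\,ds,$$
where $\sigma$ is the spot volatility and $g$ ranges over a class of test functions. For prices with a Brownian component, Jacod and Rosenbaum (2013) estimate smooth functionals at the rate $n^{-1/2}$, Li, Todorov and Tauchen (2013) treat indicators, and Li, Zhang and Liu (2021) prove consistency uniformly in $g$.

For pure-jump prices, Woerner (2007) and Todorov and Tauchen (2012) study power variations and Laplace transforms, and Yan, Chen and Li (2026) study spot volatility. The first uniform theory is due to Chen, Li, Xie and Yan (2026), henceforth CLXY. They assume a symmetric stable driver with known index $\beta\in(1,2)$ and a volatility that is Hölder continuous in $L^2$. They leave the distribution theory open.

In all these pure-jump results the small jumps are exactly or approximately stable. The functional $\mathbb Fg$ is defined for any driver, but some restriction is needed to estimate it. The law of a gamma process changes only by a density when its jumps are rescaled (Tsilevich, Vershik and Yor, 2000; see also Belomestny et al., 2022). We ask where consistency ends between the stable and gamma cases, and how much precision is lost without stability.

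The first answer is an integral test. Under
$$\int_{|z|<1/e}\frac{\nu(dz)}{\log^2|z|}=\infty,\tag{1}$$
the three uniform consistency results of CLXY hold for one estimator that uses no knowledge of the driver (Theorem 1). Volatility is then normalized by its geometric mean, because a constant factor can be absorbed into an unknown driver. Condition (1) covers every driver with a positive Blumenthal–Getoor index and many with index zero. No weaker lower bound on the number of small jumps suffices (Theorem 2).

The second answer is an exact minimax risk. Suppose that the activity of the driver is only required to lie between indices $\beta_1<\beta_2$. However close the indices are, the worst-case rate is no better than $\log n/\sqrt n$, even if the driver is disclosed. One fixed driver shows this loss along a subsequence (Theorem 3). For symmetric drivers with unimodal Lévy densities, no drift, and a sufficiently regular volatility independent of the driver, we attain the bound for smooth functionals, including its constant (Theorem 4 and Corollary 2). A root-$n$ theory therefore cannot rest on such activity bounds alone.

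A factor $\log n$ also appears when the scale and index of a stable process are estimated jointly (Aït-Sahalia and Jacod, 2008; Brouste and Masuda, 2018). That loss comes from the unknown normalization $n^{-1/\beta}$ and disappears when the driver is known. The loss found here does not.

Several ingredients are classical. The squared-cosine density minimizes Fisher information on an interval, and its score is a tangent (Huber, 1974; Bickel, 1981). We place this density inside the increment of a Lévy process using the infinite divisibility of exponential mixtures (Goldie, 1967; Steutel, 1967). Condition (1) reflects Hardy's inequality. Hellinger distances between Lévy measures are used to study identifiability by Aït-Sahalia and Jacod (2012). Relative volatility appears in Barndorff-Nielsen, Pakkanen and Schmiegel (2014), and jackknife corrections for volatility functionals in Li, Liu and Xiu (2019).

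Section 2 describes the model. Section 3 gives the threshold for consistency, Section 4 gives the minimax risk, and Section 5 concludes. Proofs are in the Appendix.

## 2 Pure-jump models with a general driver

We write $\operatorname{osc}_I\theta\equiv\sup_I\theta-\inf_I\theta$ and use $C$ for constants that do not depend on $n$. Suprema over function classes converge in outer probability.

### 2.1 The settings

On a filtered probability space, let
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_{s-}\,dZ_s,\qquad t\in[0,1].$$
The *driver* $Z$ is a Lévy process for the filtration, with no Gaussian part and with Lévy measure $\nu$. Put $\bar\nu(x)\equiv\nu(|z|>x)$. The drift $b$ is progressively measurable, and $\sigma=e^\theta$ is adapted and càdlàg. We observe $\Delta_j^nX\equiv X_{j/n}-X_{(j-1)/n}$ for $j\le n$. The jump of $X$ at time $s$ is $\Delta X_s$.

**Assumption 1.** There are stopping times $T_m\uparrow\infty$ and constants $K_m$ such that $|b_t|+|\theta_t|\le K_m$ for $t\le T_m$.

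This is the local boundedness condition of CLXY, without their Hölder condition. The pairs $(\sigma,Z)$ and $(c\sigma,Z/c)$ produce the same price, so for an unknown driver the target is
$$\mathbb F^\circ g\equiv\int_0^1g(\sigma_s^\circ)\,ds,\qquad\sigma^\circ\equiv e^{\theta^\circ},\qquad\theta^\circ\equiv\theta-\int_0^1\theta_s\,ds.$$

### 2.2 Classes of test functions

We use the three classes of CLXY.

- $\mathcal G_M$ consists of the monotone functions from $(0,\infty)$ to $[0,1]$.
- $\mathcal G_H$ is any class whose members share a Hölder exponent and constant on each compact subset of $(0,\infty)$.
- $\mathcal G_L$ is a family of continuous functions $g_\gamma(x,y)$ indexed by a compact Euclidean set. It is Lipschitz in $\gamma$, uniformly for $(x,y)$ in compact sets.

For $\mathcal G_L$, the functional has an observed càdlàg process $Y_s$ as its second argument. Estimators use the value of $Y$ at the start of each block.

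## 3 Uniform consistency with an unknown driver

### 3.1 An estimator based on inverse logarithms

We replace the power function of CLXY by
$$\psi_R(x)\equiv\Big(\frac1{1\vee\log(1/|x|)}-\frac1R\Big)_+,\qquad\psi_R(0)\equiv0,$$
with $R\equiv\frac15\log n$. The number of blocks is chosen from the data:
$$N\equiv1\vee\lfloor\widehat B^{1/4}\rfloor,\qquad\widehat B\equiv\sum_{j\le n}\psi_{R/2}(\Delta_j^nX)^2.$$
With $t_i\equiv\lfloor in/N\rfloor/n$, define
$$\Psi_i(u)\equiv\frac1{t_i-t_{i-1}}\sum_{t_{i-1}<j/n\le t_i}\psi_R(e^{-u}\Delta_j^nX),\qquad\widehat\lambda\equiv\sum_{j\le n}\psi_R(\Delta_j^nX).$$
On $[t_{i-1},t_i)$, let $\widehat u_t$ be the solution of $\Psi_i(u)=\widehat\lambda$ closest to zero, or zero if there is no solution. Finally, put
$$\widehat\sigma_t\equiv\exp\Big(\widehat u_t-\int_0^1\widehat u_s\,ds\Big),\qquad\widehat{\mathbb F}_ng\equiv\int_0^1g(\widehat\sigma_s)\,ds.$$

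**Theorem 1.** *Suppose that Assumption 1 and condition (1) hold. Then $\int_0^1|\widehat\sigma_s-\sigma^\circ_s|\,ds\to0$ in probability, and*
$$\sup_{g\in\mathcal G}|\widehat{\mathbb F}_ng-\mathbb F^\circ g|\to0$$
*for $\mathcal G=\mathcal G_H$ and $\mathcal G=\mathcal G_L$. The same holds for $\mathcal G_M$ if $x\mapsto\int_0^1\mathbf 1_{\{\sigma_s\le x\}}ds$ is almost surely continuous.*

*If $\nu$ is known, replace $\widehat\lambda$ by $\int\psi_R\,d\nu$ and take $\widehat\sigma=e^{\widehat u}$. The conclusions then hold for $\sigma$ and $\mathbb F$.*

The weight is chosen for one property. On the logarithmic scale, its derivative dominates its square for small $x$. The response of $\Psi_i$ to a change of scale therefore controls its variance, whatever the shape of $\nu$.

### 3.2 Sharpness of the activity condition

Call $\nu^*$ *at least as active* as $\nu$ if $\bar\nu^*(x)\ge\bar\nu(x)$ for all $x\le1$. By Fubini's theorem, (1) is equivalent to
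$$\int_1^\infty\bar\nu(e^{-y})\,y^{-3}\,dy=\infty,\tag{2}$$
so it is preserved when activity increases.

**Theorem 2.** *Suppose that $\nu$ violates (1). Then there is a symmetric self-decomposable driver, at least as active as $\nu$, with the following property. For $X_0=0$ and $b=0$, the laws of $(X_t)_{t\le1}$ under all deterministic càdlàg $\theta$ are mutually equivalent. Hence no estimator of a functional is consistent at two such paths where the functional differs, even if the driver is known and $X$ is observed continuously.*

The two paths may be infinitely smooth, so the Hölder condition of CLXY does not help. Theorems 1 and 2 combine as follows.

**Corollary 1.** *The normalized occupation measure can be estimated consistently under Assumption 1, for every driver at least as active as $\nu$, if and only if (1) holds.*

**Example 1 (Logarithmic activity).** Let $\nu(dz)=|z|^{-1}e^{-|z|}\log^{r-1}(e+1/|z|)\,dz$ with $r\ge1$. The case $r=1$ is a variance gamma process. Theorem 1 applies when $r\ge2$. When $r<2$, the equivalence argument in Appendix A.2 applies to this driver itself. In this family, about $\log^2(1/x)$ jumps larger than $x$ are necessary and sufficient.

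## 4 The minimax risk under bounds on activity

Fix $0<\beta_1<\beta_2<2$ and $K\ge2$. Let $\mathcal D$ be the class of symmetric drivers whose Lévy density is nonincreasing in $|z|$ and satisfies
$$K^{-1}x^{-\beta_1}\le\bar\nu(x)\le Kx^{-\beta_2},\qquad0<x\le1.$$
Put
$$L\equiv\log n,\qquad d\equiv\frac1{\beta_1}-\frac1{\beta_2},\qquad\bar a\equiv\frac12\Big(\frac1{\beta_1}+\frac1{\beta_2}\Big),\qquad r_n\equiv\frac{d\,\log n}{2\pi\sqrt n}.$$
Throughout this section $g$ is three times continuously differentiable and $G(u)\equiv g(e^u)$. Define
$$v_g(\theta)\equiv\int_0^1G'(\theta^\circ_s)^2ds-\Big(\int_0^1G'(\theta_s^\circ)\,ds\Big)^2.$$

### 4.1 A lower bound for all estimators

**Theorem 3.** *There are drivers $Z^{(n)}\in\mathcal D$ with the following property. Let $b=0$, and let $\theta$ be deterministic and Lipschitz with $\int_0^1\theta=0$. Put $w\equiv G'(\theta)-\int_0^1G'(\theta)$, and let $\mathbb E_t$ refer to the driver $Z^{(n)}$ and the log-volatility $\theta+tw$. Then, for every $t_0>0$,*
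$$\liminf_{n\to\infty}\ r_n^{-2}\inf_{\widehat F}\sup_{|t|\le t_0}\mathbb E_t(\widehat F-\mathbb F^\circ g)^2\ge v_g(\theta).$$
*The infimum is over all estimators based on the $n$ increments, including those that know the law of the driver. Moreover, one fixed driver in $\mathcal D$ satisfies the same bound along a subsequence of sample sizes.*

Here $\mathbb F^\circ g=\mathbb Fg$, so the bound also applies to the original target of CLXY. Each $Z^{(n)}$ is a symmetric $\beta_1$-stable process plus an independent process of finite variation. The added process spreads $\log|\Delta_j^nZ^{(n)}|$ over an interval of length about $d\log n$, in the least informative way.

### 4.2 An estimator that attains the bound

**Assumption 2.** (i) $b=0$, and $\sigma$ is independent of $Z$. (ii) $|\theta|\le K$, and $\mathbb E\big[\big(\sum_i(\operatorname{osc}_{I_i}\theta)^2\big)^2\big]\le K$ for every finite deterministic family of intervals $I_i\subset[0,1]$ with disjoint interiors.

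For a suitable $K$, part (ii) holds if $\theta$ is bounded and $\mathbb E[(\operatorname{osc}_{[s,t]}\theta)^2\mid\mathcal F_s]\le C(t-s)$. It thus covers bounded Itô semimartingales with bounded characteristics, including those with jumps.

Fix $\varepsilon\in(0,1)$ and put $D\equiv d+4\varepsilon$. Choose a smooth nondecreasing function $\tau$, with compactly supported derivative, such that
$$\tau(x)=\frac D\pi\tan\frac{\pi x}D\qquad\text{for }|x|\le\frac d2+\varepsilon.$$
Let $\phi(y)\equiv L\,\tau(y/L+\bar a)$ and $U_j\equiv\log|\Delta_j^nX|$. Form $2M$ consecutive blocks of $k\equiv\lfloor\sqrt{nL}\rfloor$ increments, where $M\equiv\lfloor n/(2k)\rfloor$. Let $\widetilde u_i$ be the smallest solution in $[-3K,3K]$ of
$$\Phi_i(u)\equiv\frac1k\sum_{j\in\text{block }i}\phi(U_j-u)=\widetilde\lambda,\qquad\text{where }\ \widetilde\lambda\equiv\frac1n\sum_{j\le n}\phi(U_j),$$
or zero if there is no solution. Let $\widetilde\theta_i$ be $\widetilde u_i$ minus the average of all the $\widetilde u_i$. The estimator is the jackknife
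$$\widetilde{\mathbb F}_ng\equiv\frac1M\sum_{l\le M}J(\widetilde\theta_{2l-1},\widetilde\theta_{2l}),\qquad J(x,x')\equiv2G\Big(\frac{x+x'}2\Big)-\frac{G(x)+G(x')}2.$$
It uses $\beta_1$, $\beta_2$ and $K$, but not $\nu$.

**Theorem 4.** *Suppose that $Z\in\mathcal D$ and that Assumption 2 holds. Then, uniformly over all such models,*
$$\mathbb E(\widetilde{\mathbb F}_ng-\mathbb F^\circ g)^2\le(1+4\varepsilon/d)^2\,r_n^2\,\big(\mathbb Ev_g(\theta)+o(1)\big).$$

**Corollary 2.** *Fix $\kappa\in[1/2,1]$ and $H>0$. Let $\mathcal H$ consist of the deterministic $\theta$ with $\int_0^1\theta=0$ and $|\theta_t-\theta_s|\le H|t-s|^\kappa$. If $b=0$, then*
$$\lim_{n\to\infty}\frac n{\log^2n}\inf_{\widehat F}\sup_{Z\in\mathcal D,\ \theta\in\mathcal H}\mathbb E(\widehat F-\mathbb Fg)^2=\frac1{4\pi^2}\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)^2\sup_{\theta\in\mathcal H}v_g(\theta).$$
*The limit is unchanged if the estimator may depend on the law of $Z$.*

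The worst-case loss therefore comes from the lack of scaling. To first order, not knowing the driver adds nothing to it.

## 5 Concluding remarks

Uniform consistency for volatility functionals survives down to squared-logarithmic jump activity. Uniform root-$n$ accuracy is lost as soon as activity may vary between two distinct indices.

The results have two limits. Corollary 1 characterizes activity classes, and does not say that every individual driver violating (1) is uninformative. Theorem 4 excludes drift and dependence between volatility and the driver. The lower bound carries over to larger models with these features, but we do not claim that it is attained there.

## Appendix: Proofs

### A.1 Proof of Theorem 1

By stopping $b$ and $\theta$, we may assume $|b|+|\theta|\le K$. Fix $\delta\in(0,1/3)$, and put $K'\equiv3K+5$ and $\psi\equiv\psi_R$.

**Step 1: increments and jumps.** Let $f$ be $\psi_R$ or $\psi_{R/2}^2$. We claim that, with probability tending to one, for all $j$ and all $|u|\le K'$,
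$$\sum_sf(e^{u-\delta}\Delta X_s)\le f(e^u\Delta_j^nX)\le\sum_sf(e^{u+\delta}\Delta X_s),\tag{A1}$$
where the sums run over the cell $((j-1)/n,j/n]$.

Call a jump of $Z$ large if its size exceeds $n^{-1/4}$. Since $x^2\bar\nu(x)\to0$ as $x\to0$, the probability that some cell has two large jumps is at most $n^{-1}\bar\nu(n^{-1/4})^2\to0$. Off this event, let $J_j$ be the jump of $X$ at the large jump in cell $j$, or zero if there is none.

The difference $\Delta_j^nX-J_j$ is a drift term of size $O(n^{-3/4})$ plus a compensated sum of small jumps. By the moment inequality for compensated Poisson integrals (Jacod and Protter, 2012, Lemma 2.1.5), that sum has twelfth moment at most $C(n^{-1}n^{-10/4}+n^{-6})$. A union bound gives
$$\max_j|\Delta_j^nX-J_j|=o_p(n^{-1/5}).$$

The function $f$ is nondecreasing in $|x|$ and vanishes for $|x|\le n^{-1/5}$. For large $n$, only $J_j$ can contribute to the sums in (A1). If $|J_j|\vee|\Delta_j^nX|\le e^{-K'-1}n^{-1/5}$, all three terms vanish. In the remaining cells $|\Delta_j^nX|/|J_j|\to1$ uniformly, in probability. This proves (A1).

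**Step 2: the mean controls the variance.** Define the continuous nondecreasing functions
$$A(u)\equiv\int\psi(e^uz)\,\nu(dz),\qquad B(u)\equiv\int\psi(e^uz)^2\,\nu(dz).$$
For each $z$ and almost every $u$,
$$\partial_u\psi(e^uz)\ge\psi(e^uz)^2-\mathbf 1_{\{e^u|z|\ge1/e\}}.$$
Hence $A(v)-A(u)\ge(v-u)(B(u)-C)$ for $-K'\le u<v\le K'$. Since $0\le\psi\le1$, we also have $B(v)-B(u)\le2(A(v)-A(u))$.

By (1) and monotone convergence, $B_*\equiv B(-K')\to\infty$. So, for large $n$ and $|v|\le K'-1$,
$$\min\{A(v+\delta)-A(v),\ A(v)-A(v-\delta)\}\ge B(v)/C,\tag{A2}$$
where $C$ depends on $\delta$.

**Step 3: the number of blocks.** By (A1), $\widehat B$ lies between the two Poisson sums $\sum_{s\le1}\psi_{R/2}(e^{\pm(K+1)}\Delta Z_s)^2$. The smaller sum has mean tending to infinity and variance at most its mean. Thus $N\to\infty$ in probability.

Write $y=\log(1/|z|)$. If $\psi_{R/2}(e^{K+1}z)>0$, then $1\vee(y+K')\le2R/3$ for large $n$, and so
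$$\psi(e^{-K'}z)\ge\frac1{3(1\vee(y+K'))}\ge\frac1C\,\psi_{R/2}(e^{K+1}z).$$
The larger sum therefore has mean at most $CB_*$, and $N=O_p(B_*^{1/4})$. Also $N\le n^{1/4}$, so for large $n$ all blocks have length between $1/(2N)$ and $2/N$.

**Step 4: locating the roots.** Doob's inequality and Step 3 give, for fixed $|v|\le K'$,
$$N\sup_{t\le1}\Big|\sum_{s\le t}\psi(e^v\Delta Z_s)-tA(v)\Big|=O_p\big(B_*^{1/4}B(v)^{1/2}\big)=o_p(B(v)).$$
Apply this and (A2) at the finitely many $v\in\delta\mathbb Z$ with $|v|\le K'-1$, and use monotonicity between them. With probability tending to one,
$$A(v-2\delta)<\frac1{|I|}\sum_{s\in I}\psi(e^v\Delta Z_s)<A(v+2\delta)$$
for all $|v|\le K'-2$ and all intervals $I\subset[0,1]$ of length at least $1/(2N)$.

Let $\underline\theta_i$ and $\overline\theta_i$ be the infimum and supremum of $\theta$ on block $i$. With (A1) we obtain, for all $i$ and $|u|\le2K+2$,
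$$A(\underline\theta_i-u-3\delta)<\Psi_i(u)<A(\overline\theta_i-u+3\delta).$$
The same argument on $[0,1]$ shows that $\widehat\lambda=A(c_n)$ for some $|c_n|\le K+1$. If $\nu$ is known, take $c_n=0$. Since $\Psi_i$ is continuous and nonincreasing, its equation has a solution, and on block $i$
$$\underline\theta_i-3\delta\le\widehat u_t+c_n\le\overline\theta_i+3\delta.$$

A càdlàg function is Riemann integrable, so $\sum_i(t_i-t_{i-1})(\overline\theta_i-\underline\theta_i)\to0$ in probability. Centering removes $c_n$, and $\delta$ is arbitrary. Hence $\int|\widehat\sigma-\sigma^\circ|\to0$ in probability, and $|\log\widehat\sigma|\le2K+2$ with probability tending to one.

**Step 5: the three classes.** For $\mathcal G_H$, the error is at most $C(\int|\widehat\sigma-\sigma^\circ|)^\alpha$, where $\alpha$ is the Hölder exponent on the compact range just found.

For $\mathcal G_L$, the map $(\gamma,x,y)\mapsto g_\gamma(x,y)$ is uniformly continuous on compact sets. The path of $Y$ is bounded, and its block version converges to it in measure. The claim follows.

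A member of $\mathcal G_M$ is a mixture of indicators of half-lines. For every $h>0$, its error is therefore at most
$$\operatorname{Leb}\{|\widehat\sigma-\sigma^\circ|>h\}+\sup_x\operatorname{Leb}\{|\sigma^\circ-x|\le h\}.$$
Let $n\to\infty$, and then let $h\to0$ using continuity of the occupation time. ∎

### A.2 Proof of Theorem 2

Put $m(y)\equiv\bar\nu(e^{-y})$ and
$$f(y)\equiv e^{y\wedge0}+2\int_1^{1\vee(y+4)}\sqrt{m(4s)}\,s^{-3/2}ds,\qquad\nu^*(dz)\equiv\frac{f(\log(1/|z|))^2}{2|z|}\,dz.$$
The function $f$ is positive and nondecreasing. Since (2) fails, $\int f'^2<\infty$, and hence $f(y)^2=O(y)$ as $y\to\infty$. Thus $\nu^*$ is the Lévy measure of a symmetric self-decomposable process that equals the sum of its jumps.

Let $y\ge0$ and $t=y+4$. For $y'+4\in[t/2,t]$, integration over $s\in[t/4,t/2]$ gives $f(y')\ge\sqrt{2m(t)/t}$. Therefore
$$\bar\nu^*(e^{-y})=\int_{-\infty}^yf^2\ge m(t)\ge m(y),$$
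so $\nu^*$ is at least as active as $\nu$.

Two Poisson random measures have equivalent laws if their intensities are equivalent and at finite Hellinger distance (Takahashi, 1990). In the coordinates $(t,\log(1/|\Delta X_t|))$, the jumps of $X$ of each sign have the positive intensity $\frac12f(y+\theta_t)^2\,dt\,dy$. By the Cauchy–Schwarz inequality,
$$\int_0^1\!\!\int\big(f(y+\theta_t)-f(y)\big)^2dy\,dt\le\int_0^1\theta_t^2\,dt\int f'^2<\infty.$$
All the laws of $X$ are therefore equivalent. Equivalent laws have the same limits in probability, which proves the last assertion. ∎

### A.3 Proof of Theorem 3

We use two published results.

- *Exponential mixtures* (Sato, 1999, Theorem 51.12). If $\mathcal E$ is standard exponential and $V>0$ is independent of it, then $V\mathcal E$ is infinitely divisible without drift. Its Lévy density is $l(s)=\int_0^\infty e^{-as}q(a)\,da$ with $0\le q\le1$. In particular, $l(s)\le1/s$.
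- *The van Trees inequality* (Gill and Levit, 1995). Suppose that the likelihood is absolutely continuous in $t$, with centered score and information $I(t)$. Let the prior density be absolutely continuous on an interval, vanish at its ends, and have information $I_0$. Then the Bayes quadratic risk for a $C^1$ target $\Gamma(t)$ is at least $(\mathbb E\Gamma')^2/(\mathbb EI+I_0)$.

**Step 1: the drivers.** For large $n$, let $\ell\equiv dL-2\sqrt L$, and let $\Xi$ have density
$$p(x)\equiv\frac2\ell\cos^2\frac{\pi(x+\bar aL)}\ell\quad\text{on}\quad\big[-L/\beta_1+\sqrt L,\ -L/\beta_2-\sqrt L\big].$$
Extended by zero, $p$ is continuously differentiable, and $\int p'^2/p=4\pi^2/\ell^2$.

By the first result, there is a driftless subordinator $S^n$ such that $S^n_{1/n}$ has the law of $e^{2\Xi}\mathcal E$. Its Lévy density is $nl_n$, where
$$l_n(s)\le1/s,\qquad\int s\,l_n(s)\,ds=\mathbb Ee^{2\Xi}\le\overline s_n\equiv n^{-2/\beta_2}e^{-2\sqrt L}.$$
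Splitting the next integral at $\overline s_n$ gives
$$\int s^{\beta_2/2}\,n\,l_n(s)\,ds\le Cn\,\overline s_n^{\,\beta_2/2}=Ce^{-\beta_2\sqrt L}.\tag{A3}$$

Take a Brownian motion $W$ and a $(\beta_1/2)$-stable subordinator $S^0$, with $W$, $S^0$ and $S^n$ independent. Scale $S^0$ so that $W\circ S^0$ has Lévy tail $x^{-\beta_1}$, and set $Z^{(n)}\equiv W\circ(S^0+S^n)$. Its Lévy density is a mixture of centered normal densities. By (A3) and Markov's inequality,
$$x^{-\beta_1}\le\bar\nu(x)\le x^{-\beta_1}+Ce^{-\beta_2\sqrt L}x^{-\beta_2}.$$
Thus $Z^{(n)}\in\mathcal D$ for large $n$.

We prove the bound for any driver $Z=W\circ(S'+S^n)$, where $S'$ is an independent driftless subordinator whose Lévy measure $\Pi'$ satisfies
$$\frac1n\int\Big(1\wedge\frac s{\underline s_n}\Big)\Pi'(ds)=o(L^{-2}),\qquad\underline s_n\equiv n^{-2/\beta_1}e^{\sqrt L}.\tag{A4}$$
For $S'=S^0$, the left side equals $Ce^{-\beta_1\sqrt L/2}$, so (A4) holds.

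**Step 2: the information in one increment.** With $Q\equiv S'_{1/n}$ and an independent standard normal $\mathcal N$,
$$e^uZ_{1/n}\overset d=\mathcal N\sqrt{e^{2(u+\Xi)}\mathcal E+e^{2u}Q}.$$
Let the statistician also observe $u+\Xi$, $\mathcal E$ and $Q$. The likelihood is then $p(\cdot-u)$ times a normal density, and the score for $u$ is
$$-\frac{p'}p(\Xi)+\omega\,(\mathcal N^2-1),\qquad\omega\equiv\frac Q{Q+e^{2\Xi}\mathcal E}.$$
It is centered, with variance $4\pi^2/\ell^2+2\mathbb E\omega^2$. Moreover,
$$\mathbb E\omega^2\le\mathbb P(e^{2\Xi}\mathcal E\le\underline s_n)+\mathbb E(1\wedge Q/\underline s_n).$$
The first term is at most $e^{-\sqrt L}$. By subadditivity, the second is at most the left side of (A4). The information is therefore $(1+o(1))/(nr_n^2)$, and it does not depend on $u$.

**Step 3: the risk bound.** Assume $v\equiv v_g(\theta)=\int w^2>0$, since otherwise there is nothing to prove. Put $\theta^t\equiv\theta+tw$ and $\Gamma(t)\equiv\int G(\theta^t)$. Then $\int\theta^t=0$ and $\Gamma'(0)=v$.

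Consider first the frozen observations $\exp(\theta^t_{j/n})\Delta_j^nZ$, each enlarged as in Step 2. Their information for $t$ is $(v+o(1))/r_n^2$. For fixed $h>0$, the squared-cosine prior on $[-hr_n,hr_n]$ has information $\pi^2/(hr_n)^2$. The van Trees inequality bounds the Bayes risk below by
$$r_n^2\Big(\frac{v^2}{v+\pi^2/h^2}+o(1)\Big).$$

Given the subordinators, both the true and the frozen increments are independent centered normal variables. Their variance ratios are $1+O(1/n)$, because $\theta^t$ is Lipschitz. The Kullback–Leibler divergence between the two samples is thus $O(1/n)$, and their total variation distance tends to zero uniformly in $|t|\le hr_n$.

Projecting an estimator onto $\Gamma([-hr_n,hr_n])$ does not increase its loss and bounds that loss by $Ch^2r_n^2$. The two Bayes risks therefore differ by $o(r_n^2)$. Let $n\to\infty$ and then $h\to\infty$.

**Step 4: one fixed driver.** The bounds on $l_m$ in Step 1 give, for large $m$ and $n$,
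$$\int\Big(1\wedge\frac s{\underline s_n}\Big)m\,l_m(s)\,ds\le\min\Big\{Cm\log n,\ \frac{m\overline s_m}{\underline s_n}\Big\}.$$
Since $\beta_2<2$, we have $m\overline s_m\to0$. Choose $n_1<n_2<\cdots$ recursively so that
$$C\log n_i\sum_{j<i}n_j\le\sqrt{n_i},\qquad n_i\overline s_{n_i}\le2^{-i}\min_{j<i}\underline s_{n_j},\qquad Ce^{-\beta_2\sqrt{\log n_i}}\le2^{-i}.$$
Set $Z\equiv W\circ(S^0+\sum_iS^{n_i})$, with independent components. By (A3) and the third condition, $Z$ is well defined and belongs to $\mathcal D$. By the first two conditions, $S'=S^0+\sum_{j\ne i}S^{n_j}$ satisfies (A4) along $n=n_i$. Steps 2 and 3 now apply along this subsequence. ∎

### A.4 Proof of Theorem 4

All bounds below are uniform over the models in the theorem. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm and $\langle\cdot\rangle$ for an average over blocks, or over pairs of blocks. Put $\delta_n\equiv\sqrt{L/n}$. Then
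$$\delta_n\asymp k/n\asymp L/k,\qquad\delta_n=o(r_n),\qquad|\phi|\le CL,\qquad0\le\phi'\le C,\qquad|\phi''|\le C/L.$$

**Step 1: reduction to a location model.** A symmetric Lévy density that is nonincreasing in $|z|$ is a mixture of uniform densities on intervals $[-x,x]$. We may thus write $Z_t=\sum_{s_l\le t}x_lV_l$, where $(s_l,x_l)$ are Poisson points and the $V_l$ are independent and uniform on $[-1,1]$.

Sums of independent symmetric uniform variables are symmetric and unimodal. So $\mathbb P(|\sum_la_lV_l|\le x)$ is nonincreasing in each $a_l\ge0$; this is the peakedness comparison of Birnbaum (1948). It extends to convergent series by taking limits.

Let $\eta\equiv\log|Z_{1/n}|$. Given $\sigma$, the $U_j$ are independent and have continuous laws. By the comparison, $U_j$ lies stochastically between $\eta+\inf\theta$ and $\eta+\sup\theta$, with extrema taken over cell $j$. Quantile coupling gives variables $\eta_j$ that, given $\sigma$, are independent copies of $\eta$ and satisfy
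$$\inf_{\text{cell }j}\theta\le U_j-\eta_j\le\sup_{\text{cell }j}\theta.\tag{A5}$$

**Step 2: the variance bound.** For $x,y\le1$,
$$\mathbb P(|Z_{1/n}|>x)\le\frac1n\int\Big(1\wedge\frac{z^2}{x^2}\Big)\nu(dz)\le\frac C{nx^{\beta_2}},\qquad\mathbb P(|Z_{1/n}|\le x)\le e^{-\bar\nu(y)/n}+\frac xy.$$
For the second bound, some $x_l$ in the cell exceeds $y$ except with probability at most $e^{-\bar\nu(y)/n}$. We then condition on everything but the $V_l$ attached to the largest $x_l$.

Take $x=n^{-1/\beta_2+\varepsilon/2}$ in the first bound. Take $x=n^{-1/\beta_1-\varepsilon/2}$ and $y=n^{-1/\beta_1-\varepsilon/4}$ in the second. It follows that $|\eta/L+\bar a|\le(d+\varepsilon)/2$ with probability tending to one.

Now let $A(u)\equiv\mathbb E\phi(\eta+u)$. The identity $\tan'=1+\tan^2$ gives, uniformly in $|u|\le K$,
$$A'(u)=1+\Big(\frac\pi{DL}\Big)^2\mathbb E\phi(\eta+u)^2+o(1).$$
Since $x/(1+x)^2\le1/4$, for large $n$ we have
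$$A'(u)\ge\frac12,\qquad\frac{\operatorname{Var}\phi(\eta+u)}{A'(u)^2}\le(1+o(1))\Big(\frac{DL}{2\pi}\Big)^2.\tag{A6}$$

**Step 3: expansion of the block estimates.** By (A5), $\mathbb E[\widetilde\lambda\mid\sigma]=A(c)$ for a $\sigma$-measurable $c\in[-K,K]$. With sums over block $i$, put
$$\alpha\equiv A'(c),\quad\chi\equiv\widetilde\lambda-A(c),\quad\xi_i\equiv\frac1k\sum_j\phi(\eta_j+c)-A(c),\quad\zeta_i\equiv\frac1k\sum_j\phi'(\eta_j+c)-\alpha.$$
Given $\sigma$, the last three are averages of independent, centered, bounded variables. For fixed $q$,
$$\|\chi\|_q+\|\langle\xi\rangle\|_q\le CL/\sqrt n,\qquad\|\xi_i\|_q\le CL/\sqrt k,\qquad\|\zeta_i\|_q\le C/\sqrt k.$$

Let $\Omega_n$ be the event that $|\chi|$ and all $|\xi_i|$ and $|\zeta_i|$ are at most $1/10$. Hoeffding's inequality gives $\mathbb P(\Omega_n^c)\le Cne^{-k/(CL^2)}$. The estimator and the target are bounded, so we may work on $\Omega_n$.

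Let $m_i$ and $O_i$ be the mean and oscillation of $\theta$ on block $i$. Let $\vartheta_j$ and $o_j$ be its mean and oscillation on cell $j$. Define $\rho_i$ by
$$\Phi_i(m_i-c)-\widetilde\lambda=\xi_i-\chi+\rho_i.$$
Taylor's formula, (A5) and $\sum_j(\vartheta_j-m_i)=0$ give
$$\rho_i=\frac1k\sum_j\big(\phi'(\eta_j+c)-\alpha\big)(\vartheta_j-m_i)+O\Big(\frac1k\sum_jo_j+O_i^2\Big).$$
The first term has conditional second moment at most $CO_i^2/k$. Assumption 2 gives $\|\langle O^2\rangle\|_2\le C\delta_n$ and $\|n^{-1}\sum_{j\le n}o_j\|_2\le Cn^{-1/2}$. Thus
$$|\rho_i|\le C,\qquad\|\langle|\rho|\rangle\|_2\le C\delta_n.$$

Since $U_j-3K\le\eta_j+c-1$, on $\Omega_n$ we have
$$\Phi_i(3K)-\widetilde\lambda\le\xi_i-\chi-\alpha-\zeta_i+C/L<0$$
for large $n$. Similarly $\Phi_i(-3K)>\widetilde\lambda$, so a root exists. For $|u|\le3K$,
$$-\Phi_i'(u)=\alpha+\zeta_i+O\big((O_i+|u-m_i+c|)/L\big)\ge1/4.$$

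Put $e_i\equiv\widetilde u_i-m_i+c$. The mean value theorem gives $e_i^2\le C(\xi_i^2+\chi^2+|\rho_i|)$ and
$$|\alpha e_i-\xi_i+\chi|\le|\rho_i|+L\zeta_i^2+C(e_i^2+O_i^2)/L.$$
The block average of the right side is $O(\delta_n)$ in $L^2$.

Centering removes $c$ and $\chi$, and $|\langle m\rangle-\int\theta|\le Ck/n$. With $\epsilon_i\equiv\xi_i/\alpha$ and $m_i^\circ\equiv m_i-\int\theta$, we obtain
$$\Big\|\mathbf 1_{\Omega_n}\big\langle\big|\widetilde\theta-m^\circ-\epsilon+\langle\epsilon\rangle\big|\big\rangle\Big\|_2\le C\delta_n.\tag{A7}$$

**Step 4: the jackknife.** The function $J$ is Lipschitz on bounded sets. By (A7), we may replace $\widetilde\theta_i$ with $m_i^\circ+\epsilon_i-\langle\epsilon\rangle$ at a cost of $O(\delta_n)$ in $L^2$. For bounded arguments,
$$J(\mu+x,\mu+x')=G(\mu)+\tfrac12G'(\mu)(x+x')+\tfrac12G''(\mu)xx'+O(|x|^3+|x'|^3).$$
Write $m^\circ_{2l-1}=\mu_l+h_l$ and $m^\circ_{2l}=\mu_l-h_l$. Apply the expansion at $\mu_l$ with
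$$x=h_l+\epsilon_{2l-1}-\langle\epsilon\rangle,\qquad x'=-h_l+\epsilon_{2l}-\langle\epsilon\rangle.$$

Assumption 2, applied to pairs of blocks, gives $\|\langle h^2\rangle\|_2\le C\delta_n$. Since $\mu_l$ is the mean of $\theta^\circ$ on pair $l$, it also gives $\|\langle G(\mu)\rangle-\mathbb F^\circ g\|_2\le C\delta_n$.

After averaging over $l$, the quadratic and cubic terms are bounded in $L^2$ as follows. The first two bounds use conditional independence and centering.

- The terms $G''(\mu_l)h_l(\epsilon_{2l}-\epsilon_{2l-1})$ contribute $O(\delta_n^{1/2}L/\sqrt n)$.
- The terms $G''(\mu_l)\epsilon_{2l-1}\epsilon_{2l}$ contribute $O(L^2/(k\sqrt M))$.
- The products of $\langle\epsilon\rangle$ with $\epsilon_i$ or with itself contribute $O(L^2/\sqrt{nk})$.
- The terms $h_l^2$ and the cubic remainders contribute $O(\delta_n+L^3k^{-3/2})$.

Each is $O(\delta_n)$. Hence, on $\Omega_n$ and up to $o(r_n)$ in $L^2$,
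$$\widetilde{\mathbb F}_ng-\mathbb F^\circ g=\frac1{2M}\sum_{l\le M}\big(G'(\mu_l)-\langle G'(\mu)\rangle\big)(\epsilon_{2l-1}+\epsilon_{2l}).$$
Given $\sigma$, the right side is centered, with variance
$$\frac{\operatorname{Var}(\phi(\eta_1+c)\mid\sigma)}{2Mk\,\alpha^2}\,\Big\langle\big(G'(\mu)-\langle G'(\mu)\rangle\big)^2\Big\rangle.$$
The last factor differs from $v_g(\theta)$ by $O(\delta_n^{1/2})$ in $L^1$, and $2Mk/n\to1$. Now (A6) completes the proof. ∎

### A.5 Proof of Corollary 2

Members of $\mathcal H$ satisfy Assumption 2 after enlarging $K$. Theorem 4 then gives the upper bound as $\varepsilon\downarrow0$.

For the lower bound, take a Lipschitz $\theta\in\mathcal H$ whose Hölder constant is less than $H$. Then $\theta+tw\in\mathcal H$ for small $|t|$, so Theorem 3 applies. Mollifying, centering and shrinking show that such $\theta$ are dense in $\mathcal H$ for the uniform norm, and $v_g$ is continuous for that norm. ∎

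## References

Aït-Sahalia, Y. and Jacod, J. (2008). Fisher's information for discretely sampled Lévy processes. *Econometrica* 76, 727–761.

Aït-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Ann. Statist.* 40, 1430–1464.

Barndorff-Nielsen, O. E., Pakkanen, M. S. and Schmiegel, J. (2014). Assessing relative volatility/intermittency/energy dissipation. *Electron. J. Stat.* 8, 1996–2021.

Belomestny, D., Gugushvili, S., Schauer, M. and Spreij, P. (2022). Nonparametric Bayesian volatility estimation for gamma-driven stochastic differential equations. *Bernoulli* 28. arXiv:2011.08321.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* 19, 76–81.

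Brouste, A. and Masuda, H. (2018). Efficient estimation of stable Lévy process with symmetric jumps. *Stat. Inference Stoch. Process.* 21, 289–307.

Chen, D., Li, J., Xie, T. and Yan, C. (2026). Glivenko–Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets. arXiv:2609.07301.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Goldie, C. (1967). A class of infinitely divisible random variables. *Proc. Cambridge Philos. Soc.* 63, 1141–1143.

Huber, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* 2, 1029–1033.

Jacod, J. and Protter, P. (2012). *Discretization of Processes*. Springer.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41, 1462–1484.

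Li, J., Liu, Y. and Xiu, D. (2019). Efficient estimation of integrated volatility functionals via multiscale jackknife. *Ann. Statist.* 47, 156–176.

Li, J., Todorov, V. and Tauchen, G. (2013). Volatility occupation times. *Ann. Statist.* 41, 1865–1891.

Li, J., Zhang, C. and Liu, Y. (2021). Glivenko–Cantelli theorems for integrated functionals of stochastic processes. *Ann. Appl. Probab.* 31.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Steutel, F. W. (1967). Note on the infinite divisibility of exponential mixtures. *Ann. Math. Statist.* 38, 1303–1305.

Takahashi, Y. (1990). Absolute continuity of Poisson random fields. *Publ. Res. Inst. Math. Sci.* 26, 629–647.

Todorov, V. and Tauchen, G. (2012). Realized Laplace transforms for pure-jump semimartingales. *Ann. Statist.* 40, 1233–1262.

Tsilevich, N., Vershik, A. and Yor, M. (2000). Distinguished properties of the gamma process, and related topics. arXiv:math/0005287.

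Woerner, J. H. C. (2007). Inference in Lévy-type stochastic volatility models. *Adv. Appl. Probab.* 39, 531–549.

Yan, C., Chen, D. and Li, J. (2026). Nonparametric inference for spot volatility in pure-jump semimartingales. arXiv:2601.18371.
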